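\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Lower Bounds for Facility Leasing with Submodular Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a $7/4$-approximation for facility leasing with submodular penalties needs
exponentially many queries to the penalty function. Assuming the Unique Games Conjecture,
this ratio is also NP-hard to obtain when each customer has one explicit penalty for all of
its requests. Both bounds hold on the line, with subadditive lease prices. If the price per
day must decrease with the duration, they hold for every ratio below $18/11$. Facility
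location with submodular penalties has a $(1+2/e)$-approximation, so under such penalties
and general prices, leasing is strictly harder to approximate than buying.
\end{abstract}

\section{Introduction}

The metric facility location problem asks for a set of facilities that minimizes the
opening costs plus the distances from the clients to their nearest open facilities. Its
approximability is settled. Guha and Khuller proved hardness below $1.463\ldots$~\cite{GK},
and recent algorithms reach that ratio~\cite{OAIa,HMM}.

In the version with penalties, a set $S$ of clients may be rejected at cost $h(S)$.
Hayrapetyan, Swamy and Tardos introduced the case of a monotone submodular $h$~\cite{HST}.
Li~{\em et~al.} gave a 2-approximation for it, as well as a general scheme that turns an
LP-based $\alpha$-approximation for a covering problem into a
$(1-e^{-1/\alpha})^{-1}$-approximation with submodular penalties~\cite{LDXX}.

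In the facility leasing problem, each request has a date, and facilities are rented for one
of $K$ durations. Nagarajan and Williamson gave a 3-approximation~\cite{NW}. De Lima, San
Felice and Lee extended this ratio to linear penalties, and observed that the scheme above
yields $3.5277$ for submodular penalties~\cite{LSL}. The only lower bound that we know of in
the literature on these offline problems is the $1.463$ inherited from facility location.
It leaves open whether leasing makes approximation any harder.

In this paper we show that it does for the {\bf facility leasing problem with submodular
penalties} ({\sc SPFLe}). A $7/4$-approximation needs exponentially many evaluations of $h$
(Theorem~\ref{thm:oracle}). Assuming the Unique Games Conjecture, for which a proof has been
announced~\cite{OAIb}, it is NP-hard even if the requests are partitioned among customers
and each customer is compensated once when any of its requests is rejected
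(Theorem~\ref{thm:ug}). In contrast, a short argument based on~\cite{HMM} gives the ratio
$1+2/e<1.736$ for facility location with submodular penalties (Theorem~\ref{thm:fl}).

Our instances lie on the line, with all requests at one point and a constant number of sites
and lease types. With linear penalties such instances can be solved exactly, by a dynamic
program that sweeps the time and stores the last request date paid for at each site. The
problem definition in~\cite{LSL} allows arbitrary prices, and ours are monotone and
subadditive in the duration. If one also requires the price per day to decrease, as the
introduction of~\cite{LSL} suggests, we rule out every ratio below $18/11\approx1.636$. We
do not claim that either constant is tight, and we prove no new bound for linear penalties.

The main difficulty is that a lease may start at any time, so we cannot prescribe its
interval. We let the requests accumulate geometrically towards both ends of a window. A
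lease that is slightly too short must then give up one end, wherever it is placed. A hidden
solution picks that end at random, and so serves each end half of the time. An algorithm
that cannot find this solution must serve both ends or pay the full penalty.

The covering problem that results is a case of priority line cover, studied by Chakrabarty,
Grant and K\"onemann~\cite{CGK}. We encode priorities by geometric distances and
multiplicities, as in Fotakis's online lower bound~\cite{Fot}. Our two ways of hiding a
solution adapt known ones: the truncated matroids of~\cite{GHIM,SF}, and long-code
reductions in the style of~\cite{BK,KMTV}. The closest hardness result we know is the bound
$e/(e-1)\approx1.582$ of Elbassioni, Gajjala and Ray for stabbing horizontal
segments~\cite{EGR}, where horizontal lines act as group penalties. Our contribution is the
construction in Sections~\ref{sec:cover} and~\ref{sec:constr}.

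\section{Notation and Problem Definition}

Following~\cite{LSL}, a lease $f=(p_f,k_f,t_f)$ has a site $p_f$, a type $k_f\in[K]$ and a
start $t_f\in\mathbb{Z}_+$. It costs $\gamma_f:=\gamma(p_f,k_f)$ and is active during
$[t_f,t_f+\delta_{k_f})$. A request $j$ has a point $p_j$ and an instant
$t_j\in\mathbb{Z}_+$; different requests may share both. We put $d(j,f):=d(p_j,p_f)$ if $f$
is active at $t_j$, and $d(j,f):=\infty$ otherwise.

\begin{problem}[{\sc SPFLe}]
We are given a metric space $(V,d)$, sites $F\subseteq V$, durations
$\delta_1,\dots,\delta_K$, prices $\gamma:F\times[K]\to\mathbb{R}_+$, requests $D$, and a
monotone submodular function $h:2^D\to\mathbb{R}_+$ with $h(\emptyset)=0$. We seek a set $X$
of leases and a set $S\subseteq D$ of rejected requests that minimize
\[
 \sum_{f\in X}\gamma_f+\sum_{j\in D\setminus S}\min_{f\in X}d(j,f)+h(S).
\]
\end{problem}

In general $h$ is given by a value oracle. It is a {\bf group penalty} if the input
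partitions $D$ into customers $G$ with penalties $\pi_G$, and
$h(S)=\sum_{G:G\cap S\ne\emptyset}\pi_G$.

An instance has {\bf unit prices} if each site $s$ has its own duration $\delta_s$ and
$\gamma(s,k)=\lceil\delta_k/\delta_s\rceil$. In effect, each site then sells one kind of
lease, at price 1. An instance has {\bf economies of scale} if, at each site $s$, the rate
$\gamma(s,k)/\delta_k$ strictly decreases as $\delta_k$ grows.

\section{Covering Formulation}\label{sec:cover}

Fix positive integers $m$ and $n$. We name the sites by the numbers $(i-\frac12)/m$, where
$i\in[nm]$ is the {\bf index} of the site. Site $s$ belongs to {\bf stage}
$\lfloor s\rfloor$, and its {\bf rank} $a(s)\in[m]$ is its position within that stage.

\begin{itemize}
\item An {\bf option} is a pair $(s,\eps)$ of a site and a sign.
\item A {\bf test} is a triple $(\tau,\sigma,\eps)$ of two sites $\tau\le\sigma$ and a sign.
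The set of tests is $Q$.
\item Option $(s,\eps')$ {\bf covers} test $(\tau,\sigma,\eps)$ if $s\le\sigma$ and either
$s>\tau$, or $\lfloor s\rfloor=\lfloor\tau\rfloor$ and $\eps'=\eps$.
\end{itemize}
In particular, $(\tau,\eps)$ covers $(\tau,\sigma,\eps)$.

A {\bf covering instance} consists of $N$ copies of this system, a family $J$ of
{\bf items}, and a monotone submodular function $h$ on $J$ with $h(\emptyset)=0$. Each item
is a test in one copy, and repetitions are allowed. A solution buys options in each copy, at
cost 1 each, and pays $h$ of the set of uncovered items. We now express this as a leasing
instance.

We begin with the time. Let $W:=2^m+1$ and $B:=2W$. For a site $s$ of stage $g$ and rank
$a$, let
\[
 T_s:=B^g(W-2^{m-a}),\qquad T'_s:=B^g(W-2^{m-a+1}),\qquad \delta_s:=2T_s=T'_s+B^gW.
\]
Then $2B^g\le T_s<B^{g+1}/2$, and $T_\tau\le T'_s<T_s$ for every site $\tau<s$. We use these
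durations with unit prices. The copies are centered at instants $2B^n,4B^n,\dots,2NB^n$, and
within a copy we measure time from its center. We call $\pm T_\tau$ the {\bf markers} of
$\tau$. All durations are below $B^n$, so no lease is active at markers of two copies.

For the space, fix an integer $\Lambda\ge2$ and put the site of index $i$ at the point
$\Lambda^{2i-2nm-1}$ of the line. An item $(\tau,\sigma,\eps)$, where $\sigma$ has index $i$,
becomes $\Lambda^{2nm-2i}$ requests at point $0$ and instant $\eps T_\tau$. Connecting all of
them costs at most $1/\Lambda$ using sites $s\le\sigma$, and at least $\Lambda$ using sites
$s>\sigma$. The penalty of a set of requests is $h$ of the set of items that it meets. This
function is monotone and submodular, and it is a group penalty if $h$ is one. We say that a
lease at $s$ {\bf reaches} the item if $s\le\sigma$ and the lease is active at
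$\eps T_\tau$.

An option $(s,+)$ of stage $g$ becomes the lease at $s$ that is active during
$[-T'_s,B^gW)$. This interval contains both markers of every $\tau<s$ and all positive
markers of stage $g$. Thus the lease reaches every item that the option covers. For $(s,-)$
we take the mirror image.

Conversely, consider any leasing solution. By the definition of unit prices, we may assume
that each lease at a site $s$ has duration $\delta_s$. We claim that one option covers all
items reached by such a lease. Let $g=\lfloor s\rfloor$.
\begin{enumerate}
\item Suppose that the lease is active at a marker of sign $\eps$ and stage $g'>g$. The
markers of that sign and stage are more than $B^{g'}>\delta_s$ away from all other markers.
So every item reached has sign $\eps$ and $\lfloor\tau\rfloor=g'$, and is covered by
$(s',\eps)$, where $s'$ is the first site of stage $g'$.
\item Otherwise, it is active only at markers of stages at most $g$. It lasts $2T_s$
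instants, so it cannot be active both at a marker $\ge T_s$ and at a marker $\le-T_s$. Hence
the items with $\tau\ge s$ that it reaches have a common sign $\eps$, and we take
$(s,\eps)$.
\end{enumerate}
An item that is not reached and has no rejected request incurs a connection cost of at least
$\Lambda>1$, which pays for an option covering it. Every item that is still uncovered has a
rejected request, so the penalty does not increase.

When $m=1$, the duration of stage $g$ is $4\cdot6^g$. In this case we may instead let the
site $s$ of stage $g$ sell the duration of stage $g+j$ at price $4^{\max\{j,0\}}$, which
gives economies of scale. A lease with $j\le0$ can be extended to duration $\delta_s$ for
free. Let $j\ge1$. If the lease is active at a marker of a stage above $g+j$, one option
replaces it, as in case~1. Otherwise we buy all $2(j+1)\le4^j$ options of stages
$g,\dots,g+j$. An item $(\tau,\sigma,\eps)$ reached by the lease is then covered by $(s,+)$
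if $\tau<s$, and by $(\tau,\eps)$ otherwise. We have proved the following.

\begin{lemma}\label{lem:embed}
A covering instance yields an instance of {\sc SPFLe} on the line with unit prices, $nm$
sites, $nm$ lease types and at most $|J|\Lambda^{2nm}$ requests, all at one point. Every
covering solution yields a leasing solution that costs at most $|J|/\Lambda$ more, and every
leasing solution yields a covering solution that costs no more. If $m=1$, the same holds
with economies of scale in place of unit prices.
\end{lemma}

\section{Construction}\label{sec:constr}

In this section we work with one copy. We compare a cheap random solution with the cost of
covering all the tests that it is likely to cover.

Let $P$ be a divisor of $n$. A {\bf plan} chooses a sign $\eps$ and a residue modulo $Pm$,
and buys $(s,\eps)$ for each site $s$ whose index has that residue. Every plan costs
$c:=n/P$. Let $\Omega$ be the set of plans, and let $x(q)$ be the probability that a uniform
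plan covers test $q$.

Let $q=(\tau,\sigma,\eps)$ with $\ell:=\sigma-\tau\le P$. A plan of the opposite sign covers
$q$ exactly when it uses one of the $m\ell$ sites in $(\tau,\sigma]$. A plan of sign $\eps$
may also use one of the $a(\tau)$ sites just before those. Therefore
\begin{equation}\label{eq:x}
 x(q)=\frac{\ell+\min\{\ell+a(\tau)/m,\;P\}}{2P}.
\end{equation}

A {\bf profile} is a list of rational pairs $(\theta_i,\varphi_i)$, $i\in[L]$, with
$1=\theta_1>\dots>\theta_L>0$ and $0=:\varphi_0<\varphi_1<\dots<\varphi_L$. It is
{\bf attainable} if for every $\eta>0$ there are $m$, $n$ and $P$ such that, for all $i$,
\begin{equation}\label{eq:att}
 \text{covering } Q_i:=\{q\in Q: x(q)\ge\theta_i-\eta\}
 \text{ takes at least } (1-\eta)\varphi_i c \text{ options.}
\end{equation}
Its {\bf value} is $\varphi_L/Y$, where
\[
 \Delta_i:=\varphi_i-\varphi_{i-1}\qquad\text{and}\qquad
 Y:=1+\sum_{i=1}^L\Delta_i(1-\theta_i).
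\]
Section~\ref{sec:analysis} turns the value of any attainable profile into a lower bound.

To count the options in a cover, list them so that their sites are $s_1\le s_2\le\cdots$.
Let $y_0:=0$. For $j\ge1$, let $y_j:=s_j$ if option $j$ is the first one listed in its
stage, and $y_j:=\lceil s_j\rceil$ otherwise. If $y_j<n$, let $\tau_j$ be the first site that
is at least $y_j$. Among the first $j$ options, none has a site above $\tau_j$, and at most
one lies in the stage of $\tau_j$. So for some sign $\eps$ they cover no test
$(\tau_j,\sigma,\eps)$. It follows that
\begin{equation}\label{eq:next}
 \text{if both tests } (\tau_j,\sigma,\pm) \text{ are covered, then option } j+1
 \text{ exists and } s_{j+1}\le\sigma.
\end{equation}

First take $m=1$ and $P=3$. By~\eqref{eq:x}, the tests with $\ell=3,2,1$ have
$x(q)=1,\frac56,\frac12$, respectively. Suppose that all tests with one of these values of
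$\ell$ are covered. We have $\tau_{j+1}=s_{j+1}$ or $\tau_{j+1}=s_j+1\le\tau_j+1$.
So~\eqref{eq:next} gives $\tau_{j+1}\le\tau_j+\ell$ as long as $\tau_j+\ell<n$, and the cover
has at least $n/\ell-O(1)=(3/\ell)c-O(1)$ options. Hence the profile $(1,1)$,
$(\frac56,\frac32)$, $(\frac12,3)$ is attainable with $m=1$. It has $Y=11/6$ and value
$18/11$.

Now take $P=2$ and $m\ge\max\{4,1/\eta\}$. Fix $\theta\in[\frac7{15},1]$, and suppose that
all tests with $x(q)\ge\theta-\eta$ are covered. Define
\[
 H(y):=\max\Bigl\{y+4\theta-2,\;2\theta+\frac{y+\lfloor y\rfloor}{2}\Bigr\},\qquad
 \Phi(y):=\max\{H(y),\lceil y\rceil\}.
\]
Suppose that $y_j\le n-2$, and let $z$ be its fractional part. Then
$H(y_j)-y_j=\max\{4\theta-2,\,2\theta-z/2\}$ lies in $[\frac{13}{30},2]$, while
$\tau_j-y_j\le\frac1{2m}$. Let $\sigma$ be the last site that is at most $H(y_j)$. The length
$\ell=\sigma-\tau_j$ lies in $[0,2]$ and is at least $H(y_j)-y_j-2/m$. Since
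$a(\tau_j)/m\ge z$, equation~\eqref{eq:x} gives
\[
 x(\tau_j,\sigma,\pm)\ge\tfrac14\min\{2\ell+z,\;\ell+2\}\ge\theta-1/m\ge\theta-\eta.
\]
By~\eqref{eq:next}, option $j+1$ exists and $s_{j+1}\le H(y_j)$. If it is not the first in
its stage, then $y_{j+1}=\lceil s_j\rceil=\lceil y_j\rceil$. In both cases
\[
 y_{j+1}\le\Phi(y_j).
\]

The map $\Phi$ is nondecreasing and satisfies $\Phi(y+1)=\Phi(y)+1$. So the size of the
cover is at least the number of iterations of $\Phi$ needed to take $0$ beyond $n-2$. Let
$t$ and $r$ be positive integers such that
\begin{equation}\label{eq:tr}
 \Phi^t(y)<1+r\ \text{ for all } y<1,\qquad\text{or}\qquad \Phi^t(0)\le r.
\end{equation}
Then $\Phi^{tj}(0)\le1+rj$ for all $j$, and the cover has at least $(2t/r)c-O(1)$ options.
Thus the pair $(\theta,2t/r)$ satisfies~\eqref{eq:att} for all large even $n$.

It remains to follow some orbits. For $\theta\ge\frac34$ put $\lambda:=4(1-\theta)$. In this
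range $\Phi=H$, which is strictly increasing. Its left limit at $g+z$, for an integer $g$
and $0<z\le1$, is
\[
 H^-(g+z)=g+2+\max\{z-\lambda,\;(z-\lambda)/2\}.
\]
As $y<y'$ implies $H(y)<H^-(y')$, the first condition in~\eqref{eq:tr} holds whenever $t$
iterations of $H^-$ take $1$ to $1+r$. We use this in cases (a)--(c), and the second
condition in case~(d).
\begin{enumerate}
\item[(a)] If $\lambda=0$, then $H^-(1)=3$. So $(t,r)=(1,2)$.
\item[(b)] Let $\lambda=1/k$ with $k\ge1$. For $0\le j\le k$, the $j$-th iterate of $1$ is
$2j+(1-j/k)$, because $1-j/k\ge\lambda$ while $j<k$. The last of these is $2k$, so
$(t,r)=(k,2k-1)$.
\item[(c)] Let $\lambda=1-2^{-k}$ with $k\ge2$. For $1\le j\le k+1$, the $j$-th iterate of
$1$ is $j+1+z_j$ with $z_j=1+2^{-k}-2^{1-j}$, because $z_j\le\lambda$ while $j\le k$. The
last of these is $k+3$, so $(t,r)=(k+1,k+2)$.
\item[(d)] Let $2\theta=1-b$ with $b=1/(2^{k+1}-1)$ and $k\ge3$. Then $\Phi(0)=1-b$, and
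$\Phi(g+z)=g+1+z/2-b$ for an integer $g$ and $2b\le z<1$. Thus
$\Phi^j(0)=j-1+(2^{k+2-j}-2)b$ for $1\le j\le k+1$. The last of these is $k$, so
$(t,r)=(k+1,k)$.
\end{enumerate}

We select twelve of these pairs.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|cccccccccccc}
\text{case}&\text{a}&\text{b}&\text{b}&\text{b}&\text{b}&\text{c}&\text{c}&\text{c}&
 \text{b}&\text{d}&\text{d}&\text{d}\\
k& &8&4&3&2&2&3&4&1&6&4&3\\ \hline
1-\theta_i&0&\frac1{32}&\frac1{16}&\frac1{12}&\frac18&\frac3{16}&\frac7{32}&\frac{15}{64}&
 \frac14&\frac{64}{127}&\frac{16}{31}&\frac8{15}\\
\varphi_i&1&\frac{16}{15}&\frac87&\frac65&\frac43&\frac32&\frac85&\frac53&2&\frac73&
 \frac52&\frac83\\
\Delta_i(1-\theta_i)&0&\frac1{480}&\frac1{210}&\frac1{210}&\frac1{60}&\frac1{32}&
 \frac7{320}&\frac1{64}&\frac1{12}&\frac{64}{381}&\frac8{93}&\frac4{45}
\end{array}
\]
The last row adds up to less than $0.5233$. So $Y<\frac{32}{21}$, and the value exceeds
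$\frac83\cdot\frac{21}{32}=\frac74$. This establishes our main lemma.

\begin{lemma}\label{lem:profile}
Some attainable profile has value greater than $7/4$. Some profile of value $18/11$ is
attainable with $m=1$.
\end{lemma}

\section{Analysis}\label{sec:analysis}

Fix an attainable profile and a small rational $\eta\in(0,\theta_L/2)$. Take $m$, $n$ and
$P$ as in~\eqref{eq:att}, and put $Q_0:=\emptyset$ and $\xi:=\eta/|Q|$. In each of the two
models we will show that it is hard to distinguish covering instances with
\begin{equation}\label{eq:gap}
 \mathrm{opt}\le(Y+O(\eta))\,cN\qquad\text{from those with}\qquad
 \mathrm{opt}\ge(1-\eta)^3\varphi_L\,cN.
\end{equation}
The constant in $O(\eta)$ depends only on the profile.

We start with the oracle model. Take a large $N$ such that $M:=\xi N$ is an integer, and let
$J:=[N]\times Q$. For $S\subseteq J$ write $S_i:=S\cap([N]\times Q_i)$, and define
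\[
 h_0(S):=\frac c\xi\sum_{i=1}^L\Delta_i\min\{|S_i|,M\}.
\]
Consider a solution that leaves $S$ uncovered, and let $i\ge0$ be the largest index with
$|S_i|<M$. At least $(1-\xi)N$ copies cover all of $Q_i$, so by~\eqref{eq:att} the options
cost at least $(1-\eta)^2\varphi_icN$. The terms of $h_0$ with index above $i$ add up to
$(\varphi_L-\varphi_i)cN$. Hence $h_0$ satisfies the second inequality in~\eqref{eq:gap}.

Next, draw an independent uniform plan for each copy, and let $Z$ be the set of items left
uncovered. With $M_i:=\lceil(1-\theta_i+2\eta)M\rceil$, define
\[
 h_Z(S):=\frac c\xi\sum_{i=1}^L\Delta_i
 \min\bigl\{|S_i\setminus Z|+\min\{|S_i\cap Z|,M_i\},\;M\bigr\}.
\]
Each outer minimum is the rank function of a truncated partition matroid, so $h_Z$ is
monotone and submodular. Under $h_Z$, the drawn plans form a solution of cost at most
$cN+(c/\xi)\sum_i\Delta_iM_i$. This gives the first inequality in~\eqref{eq:gap} once
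$M\ge1/\eta$.

The two functions almost surely agree on any fixed set $S$. To see this, choose for each $i$
a set $A\subseteq S_i$ of size $\min\{|S_i|,M\}$. If $|A\cap Z|\le M_i$, then the $i$-th
terms of $h_0(S)$ and $h_Z(S)$ are equal. The variable $|A\cap Z|$ has mean at most
$(1-\theta_i+\eta)M$. It is a sum of independent contributions, one per copy, whose squared
ranges add up to at most $|Q|M$. By Hoeffding's inequality,
\[
 \Pr[h_Z(S)\ne h_0(S)]\le L\exp(-2\eta^2M/|Q|)=e^{-\Omega(N)}.
\]

Apply Lemma~\ref{lem:embed} with $\Lambda:=\lceil|Q|/\eta\rceil$. The leasing instances have
$\Theta(N)$ requests, differ only in their penalty functions, and have optima within
$\eta N$ of the covering optima. Consider an algorithm that makes at most $2^{\kappa|D|}$
queries, for a small constant $\kappa>0$. Fix its random bits, run it with $h_0$, and count
the set that it rejects as one more query. By a union bound, with probability $1-o(1)$ over
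$Z$ all answers are the same under $h_Z$. In that event it returns the same solution, at the
same cost, which is at least $(1-\eta)^3\varphi_LcN$. Averaging over the random bits, we find
a fixed $Z$ on which its expected ratio is at least $\varphi_L/Y-O(\eta)-o(1)$. With
Lemma~\ref{lem:profile} and a small enough $\eta$, we obtain our first theorem.

\begin{theorem}\label{thm:oracle}
There is a constant $\kappa>0$ such that no algorithm for {\sc SPFLe}, even a randomized one,
has expected ratio at most $7/4$ with at most $2^{\kappa|D|}$ value queries. This holds on
the line, with unit prices, a constant number of sites and lease types, and all requests at
one point. With economies of scale in place of unit prices, it holds for each fixed ratio
below $18/11$.
\end{theorem}

We turn to group penalties, for which we need two known results. A unique game is a
bipartite graph $(U_1,U_2,E)$ with a permutation $\pi_{uv}$ of $[R]$ on each edge $uv$, where
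$u\in U_1$ and $v\in U_2$. A labeling $l:U_1\cup U_2\to[R]$ satisfies $uv$ if
$l(u)=\pi_{uv}(l(v))$.
\begin{enumerate}
\item (Khot and Regev~\cite{KR}.) Assume the Unique Games Conjecture. For every $\zeta>0$
there is an $R$ for which the following cases are NP-hard to distinguish, in games where all
vertices of $U_1$ have the same degree. In the {\em yes} case, some labeling satisfies all
edges at a $1-\zeta$ fraction of the vertices of $U_1$. In the {\em no} case, no labeling
satisfies more than a $\zeta$ fraction of the edges.
\item (Mossel~\cite{Mos}.) Let $\xi>0$, and let $\mu$ be a distribution on a finite product
$\Omega_1\times\Omega_2$ whose support is a connected bipartite graph. There is a constant
$C=C(\mu,\xi)$ such that, for every $R$, each $[0,1]$-valued function on $\Omega_1^R$ or
$\Omega_2^R$ has a list of at most $C$ coordinates with the following property. If, under
$\mu^R$, functions $\chi$ on $\Omega_1^R$ and $\psi$ on $\Omega_2^R$ have means at least
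$\xi$ and $\E[\chi\psi]=0$, then their lists intersect. Permuting the coordinates of a
function permutes its list accordingly.
\end{enumerate}
(The second statement is the usual list form of Theorem~1.14 and Proposition~1.15
in~\cite{Mos}. Connectivity gives correlation $\varrho<1$. Smooth both functions by
resampling each coordinate with a small constant probability $\nu$. This keeps the means,
changes $\E[\chi\psi]$ by at most $\max_j\varrho^j(1-(1-\nu)^{2j})$, and leaves total
influence at most $1/\nu$. A list consists of the coordinates whose influence then exceeds
the threshold of that theorem.)

Given a game, we create one copy $(u,\omega)$ for each $u\in U_1$ and $\omega\in\Omega^R$,
so $N=|U_1||\Omega|^R$. Let $\beta_i:=\theta_i-2\eta$. For each $i\in[L]$, $v\in U_2$ and
$b\in\{0,1\}^R$, we create a customer $(i,v,b)$ with penalty
\[
 cN\,\Delta_i\,\frac{\deg(v)}{|E|}\,\beta_i^{|b|}(1-\beta_i)^{R-|b|},
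\]
where $|b|$ is the number of ones in $b$. For each edge $uv$ and each $q\in Q_i$, this
customer owns an item for test $q$ in every copy $(u,\omega)$ such that
\begin{equation}\label{eq:own}
 \text{plan }\omega_{\pi_{uv}(r)}\text{ covers }q\text{ for all }r\in[R]\text{ with }b_r=1.
\end{equation}

In the yes case, copy $(u,\omega)$ follows plan $\omega_{l(u)}$ if all edges at $u$ are
satisfied, and otherwise buys all $2nm$ options. By~\eqref{eq:own}, a customer with
$b_{l(v)}=1$ has no uncovered item. The cost is thus at most
\[
 cN+2nm\zeta N+cN\sum_i\Delta_i(1-\beta_i),
\]
which gives the first inequality in~\eqref{eq:gap} if $\zeta\le\eta/(2nm)$.

In the no case, fix any solution. Let $\chi_{u,q}(\omega)$ indicate that copy $(u,\omega)$
does not cover $q$, and let $\psi_{i,v}(b)$ indicate that customer $(i,v,b)$ has no uncovered
item. Their means are taken with $\omega$ uniform, and with independent bits $b_r$ of mean
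$\beta_i$. Call an edge $uv$ {\bf bad} if, for some $i$ and some $q\in Q_i$, both
$\chi_{u,q}$ and $\psi_{i,v}$ have mean at least $\xi$.

We first show that few edges are bad. For $q\in Q_i$, define $\mu_{i,q}$ on
$\Omega\times\{0,1\}$ as follows. Draw a uniform plan. If it covers $q$, set the bit to $1$
with probability $\beta_i/x(q)<1$; otherwise set it to $0$. The bit has mean $\beta_i$, and
the support is connected because every plan occurs with bit $0$. If the pairs
$(\omega_{\pi_{uv}(r)},b_r)$ are drawn independently from $\mu_{i,q}$, then~\eqref{eq:own}
always holds, and so $\chi_{u,q}(\omega)\psi_{i,v}(b)=0$.

Give each vertex the union, over all pairs $(i,q)$ with $q\in Q_i$, of the lists of its
functions for $\mu_{i,q}$. The sizes of these unions are bounded by a constant $C'$ that
does not depend on $R$ or $\zeta$. By Mossel's result, labels drawn uniformly from them
satisfy each bad edge with probability at least $1/C'^2$. Taking $\zeta\le\eta/C'^2$, we see
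that at most an $\eta$ fraction of the edges is bad.

Now we bound the cost. Let $A_u$ be the average number of options bought in the copies
$(u,\omega)$. Since the degrees in $U_1$ are equal, the cost is $N$ times the average, over
the edges $uv$, of
\begin{equation}\label{eq:edge}
 A_u+c\sum_{i=1}^L\Delta_i\,(1-\E\psi_{i,v}).
\end{equation}
Suppose that $uv$ is not bad. Let $i$ be the largest index with $\E\psi_{i,v}\ge\xi$, or
$i=0$ if there is none. Then $\E\chi_{u,q}<\xi$ for all $q\in Q_i$, so at least a $1-\eta$
fraction of the copies $(u,\omega)$ cover all of $Q_i$. By~\eqref{eq:att},
$A_u\ge(1-\eta)^2\varphi_ic$. The terms of~\eqref{eq:edge} with index above $i$ contribute at
least $(1-\xi)(\varphi_L-\varphi_i)c$. So~\eqref{eq:edge} is at least
$(1-\eta)^2\varphi_Lc$, and averaging gives the second inequality in~\eqref{eq:gap}.

Finally, apply Lemma~\ref{lem:embed} with $\Lambda:=\lceil|J|/\eta\rceil$. The optimum
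changes by at most $\eta$, and the instance has polynomial size because $m$, $n$ and $R$ are
constants. Together with Lemma~\ref{lem:profile}, this proves our second theorem.

\begin{theorem}\label{thm:ug}
Assuming the Unique Games Conjecture, {\sc SPFLe} with group penalties is NP-hard to
approximate within $7/4$. This holds on the line, with unit prices, a constant number of
sites and lease types, and all requests at one point. With economies of scale in place of
unit prices, it holds for each fixed ratio below $18/11$.
\end{theorem}

\section{Comparison with Facility Location}

We close by checking that a ratio below $7/4$ is possible when facilities stay open forever.
We apply threshold rounding, as in~\cite{LDXX}, and make no attempt to optimize the
constant. Let $\rho:=1+2/e$. By Theorem~4.1 of~\cite{HMM}, which builds on~\cite{OAIa}, any
feasible rational solution of the standard metric facility location relaxation, with opening
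cost $O$ and connection cost $C$, can be rounded in deterministic polynomial time to a
solution of cost at most $O+\rho C$.

Consider the relaxation
\[
 \min\ \sum_f\gamma_fy_f+\sum_{j,f}d(j,f)x_{jf}+\int_0^1h(\{j:x_j<\theta\})\,d\theta,
\]
subject to $0\le x_{jf}\le y_f\le1$ and $x_j:=\sum_fx_{jf}\le1$. The integral is the Lov\'asz
extension of $h$ at $(1-x_j)_j$, so the ellipsoid method finds an optimal solution in
polynomial time~\cite{GLS}. Let $O^*$, $C^*$ and $H^*$ be the three terms of its cost.

Put $\theta_0:=1-1/\rho$, which exceeds $1/e$. Draw $\theta$ uniformly from $[\theta_0,1]$,
so that its density is $\rho$, and reject the clients with $x_j<\theta$. The expected
penalty is at most $\rho H^*$. For the other clients, the values $x_{jf}/x_j$ and
$\min\{1,y_f/\theta\}$ form a feasible fractional solution. Its expected opening cost is at
most $\rho\ln(1/\theta_0)\,O^*\le\rho O^*$. Client $j$ is kept with probability
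$\max\{0,1-\rho(1-x_j)\}\le x_j$, so the expected fractional connection cost is at most
$C^*$. After rounding, the expected total is at most $\rho(O^*+C^*+H^*)$.

Raising $\theta$ without changing the rejected set only lowers our bound on the cost. It
therefore suffices to try $\theta=1$ and each positive $x_j$, and to keep the best solution.
Comparing with Theorem~\ref{thm:oracle}, we arrive at the separation.

\begin{theorem}\label{thm:fl}
In the value oracle model, metric facility location with monotone submodular penalties has a
polynomial-time $(1+2/e)$-approximation. Facility leasing with such penalties and general
prices has none.
\end{theorem}

\end{document}
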